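# Functionally Robust Pricing with Convex Demand: A Faster Algorithm and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximin pricing and ordering model of Hu, Li and Mehrotra, in which demand may be any decreasing convex function within a given least-squares error of the data. Their analysis of a cutting surface algorithm gives a δ-optimal decision after $O(\delta^{-2})$ convex subproblems. We show that the worst-case profit is semiconvex between observed prices, and obtain an algorithm that needs $O(\delta^{-1/2})$ subproblems, with explicit data-dependent constants. When the optimal profit is positive, the count is $O(\log(1/\delta))$ for all but finitely many purchase prices, and on average over a purchase price with bounded density. No method that certifies optimality by finitely many feasible demand functions attains these rates in general. We also prove that the problem is NP-hard when δ is given in binary. Unless P = NP, no algorithm therefore solves every instance in time polynomial in the input length and $\log(1/\delta)$.

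**Key Words:** Functionally robust optimization, Pricing and order quantity, Convex regression, Computational complexity

## 1 Introduction

A retailer who buys $x$ units at unit cost $p$ and offers them at price $s$ earns
$$s\min\{x,d(s)\}-px$$
when the demand curve is $d$. Hu, Li and Mehrotra (preprint; henceforth HLM) proposed maximizing the smallest such profit over all curves of a given shape that fit the data well enough. For concave curves they give a conic reformulation. For convex curves the problem is nonconvex, and their main result, Theorem 3.2, is that a cutting surface algorithm reaches any prescribed accuracy in finitely many iterations. This paper improves that guarantee and proves a limit on further improvement.

### 1.1 Model Formulation

At prices $t_1<\dots<t_n$ we observe demands $y_{ij}\ge0$, $j=1,\dots,m_i$. Put $N=\sum_i m_i$ and
$$\mathrm{Err}(d)^2=\frac1N\sum_{i,j}(y_{ij}-d(t_i))^2 .$$
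Let $\mathfrak D$ be the set of nonnegative, nonincreasing, convex functions on $\mathbb R_+$ with $\mathrm{Err}(d)\le\epsilon$, and assume that it is nonempty. Let $\mathfrak S=[\underline s,\overline s]\subseteq[t_2,t_{n-1}]$, $D=\overline s-\underline s>0$ and $0\le p<\underline s$. The model is
$$\max_{s\in\mathfrak S,\;x\ge0}\ \min_{d\in\mathfrak D}\ \{s\min\{x,d(s)\}-px\}.\tag{FRP}$$

We use two facts from HLM (Theorem 2.3 and Proposition 2.2). First, the best order at price $s$ is $\varphi(s)=\min_{d\in\mathfrak D}d(s)$. Thus (FRP) reduces to
$$r^*(p)=\max_{s\in\mathfrak S}f(s),\qquad f(s)=(s-p)\varphi(s).\tag{1}$$
Second, on $\mathfrak S$ every $d\in\mathfrak D$ is bounded by $B$ and is $L$-Lipschitz, where
$$B=\frac1{m_1}\sum_jy_{1j}+\epsilon\sqrt{N/m_1},\qquad L=\frac{B}{t_2-t_1}.$$
The nonincreasing function $\varphi$ inherits both bounds.

A price $s$ is *δ-optimal* if $f(s)\ge r^*(p)-\delta$. A *subproblem* is one evaluation of $\varphi$. As in HLM, we count subproblems and assume that they are solved exactly. The proof of their Theorem 3.2 bounds the number of iterations, each with one subproblem, by
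$$8LBD(\overline s-p)^2/\delta^2.\tag{2}$$

### 1.2 A Motivating Example

Take one observation at each of four prices:
$$t=(1,2,3,4),\qquad y=(248,182,116,50),\qquad \epsilon^2=500.\tag{3}$$
At $s=5/2$ the worst demand curve passes through the values $(258,152,86,60)$ and has a corner at $s$. For $p=1$, its profit has slope $-60$ to the left of $s$ and slope $60$ to the right. The robust profit $f$, however, is smooth there and has slope $0$. So this curve, used as a cut, describes $f$ to accuracy δ only on an interval of length $O(\delta)$. Section 3.2 verifies these claims. They suggest bounding $f$ through its own curvature.

### 1.3 Literature Review

The algorithm of HLM adapts the cutting surface method of Mehrotra and Papp (2014). The journal version (Hu et al. 2019) presents a two-sided cutting surface algorithm. We could consult only its abstract, so theorem numbers and the bound (2) refer to the preprint. Our Proposition 3.2 applies to any variant whose upper bound is obtained by restricting $\mathfrak D$ to finitely many members.

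Global search with a one-sided curvature bound is classical (Brent 1973; Breiman and Cutler 1993). So are instance-dependent evaluation counts for univariate search (Hansen et al. 1991). Averaging over a coefficient that enters the objective linearly is an idea used by Beier and Vöcking (2006). Our contribution to these methods is the curvature bound for (FRP) and its consequences.

Convex programs with one parameter can have exponentially long solution paths (Gärtner et al. 2012). Encoding many bits in one scalar proves hardness for bilevel linear programs (Sugishita and Carvalho 2025) and for Lipschitz constants of parametric quadratic programs (Li et al. 2026). We use such an encoding too. Those reductions can design their constraints, whereas ours are fixed by univariate convexity. Section 4.3 borrows wave variables from circuit theory (Fettweis 1986), and its cancellation is modeled on the decomposition of Moreau (1965).

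### 1.4 Contributions and Organization of this Paper

Section 2 proves the curvature bound. Section 3.1 replaces (2) by a bound of order $\delta^{-1/2}$. When the optimal profit is positive, it also gives logarithmic bounds for typical purchase prices. Section 3.2 shows that functional cuts attain neither rate in general. Section 4 proves NP-hardness, even for nearly equally spaced prices with boundedly many observations each. Section 5 concludes.

## 2 Model and Solution Properties

For $u\in\mathbb R^n$, let $\ell_i(u,\cdot)$ be the line through $(t_i,u_i)$ and $(t_{i+1},u_{i+1})$. Let $\mathcal C$ be the cone of nonnegative, nonincreasing vectors for which these lines have nondecreasing slopes. Define $\mathrm{Err}(u)$ by replacing $d(t_i)$ with $u_i$. The next lemma restates Theorem 3.1 of HLM.

**Lemma 2.1** *If $s\in[t_k,t_{k+1}]$ and $2\le k\le n-2$, then*
$$\varphi(s)=\min\big\{\max\{\ell_{k-1}(u,s),\ell_{k+1}(u,s)\}:\ u\in\mathcal C,\ \mathrm{Err}(u)\le\epsilon\big\}.$$

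**Proof:** A convex function with values $u$ lies above both lines on $[t_k,t_{k+1}]$. Conversely, for $u\in\mathcal C$ the function $d_u=\max\{u_n,\max_{i\ne k}\ell_i(u,\cdot)\}$ is nonnegative, nonincreasing and convex. It interpolates $u$ and equals the larger of the two lines on that interval. □

Define
$$\Gamma=\max_i\frac{N(1/m_i+1/m_{i+1})}{(t_{i+1}-t_i)^2},\qquad K=L+\frac{\overline s\,\epsilon\,\Gamma}{2}.$$

**Theorem 2.2** *Suppose that $[a,b]\subseteq\mathfrak S$ has no observed price in its interior. For $s=(1-\lambda)a+\lambda b$ with $\lambda\in[0,1]$,*
$$f(s)\le(1-\lambda)f(a)+\lambda f(b)+K(s-a)(b-s).$$

**Proof:** Let $u^a,u^b$ be minimizers in Lemma 2.1 at $a$ and $b$. Put
$$u=(1-\lambda)u^a+\lambda u^b,\qquad \Delta^2=\frac1N\sum_im_i(u^a_i-u^b_i)^2,\qquad \bar\varphi=(1-\lambda)\varphi(a)+\lambda\varphi(b).$$
Expanding squares gives $\mathrm{Err}(u)^2\le\epsilon^2-\lambda(1-\lambda)\Delta^2$. If $\epsilon>0$, it follows that $\mathrm{Err}(u)\le\epsilon-\gamma$, where $\gamma=\lambda(1-\lambda)\Delta^2/(2\epsilon)$.

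Let $\ell$ be either line in Lemma 2.1, with slopes $g^a,g^b$ at $u^a,u^b$. Then
$$\ell(u,s)=(1-\lambda)\ell(u^a,a)+\lambda\ell(u^b,b)+\lambda(1-\lambda)(b-a)(g^a-g^b),$$
and $|g^a-g^b|\le\sqrt\Gamma\Delta$ by the Cauchy–Schwarz inequality. The function $\max\{d_u-\gamma,0\}$ has the required shape and differs from $d_u$ by at most γ, so it belongs to $\mathfrak D$. Therefore
$$\varphi(s)\le\max\Big\{0,\ \bar\varphi+\lambda(1-\lambda)\Big[(b-a)\sqrt\Gamma\Delta-\frac{\Delta^2}{2\epsilon}\Big]\Big\}\le\bar\varphi+\frac{\epsilon\Gamma}2(s-a)(b-s).$$
If $\epsilon=0$, then $u^a=u^b$, and $\varphi(s)\le\bar\varphi$ directly. To finish, multiply by $s-p$ and use
$$(s-p)\bar\varphi-(1-\lambda)f(a)-\lambda f(b)=\lambda(1-\lambda)(b-a)(\varphi(a)-\varphi(b))\le L(s-a)(b-s).\quad□$$

Formula (1) defines $r^*$ on all of $\mathbb R$ as a convex function with slopes in $[-B,0]$. For $\zeta>0$, write
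$$\Delta_\zeta(p)=r^*(p+\zeta)-2r^*(p)+r^*(p-\zeta).$$

**Proposition 2.3** *If $r^*(p)\ge q\overline s$ with $q>0$, then for every $\zeta>0$ the set of γ-optimal prices has diameter at most*
$$\frac1q\Big[\overline s\,\frac{\Delta_\zeta(p)+2\gamma}{\zeta}+\gamma\Big].$$

**Proof:** Let $a$ and $b$ be the smallest and largest γ-optimal prices. Adding $r^*(p-\zeta)\ge f(a)+\zeta\varphi(a)$ and $r^*(p+\zeta)\ge f(b)-\zeta\varphi(b)$ gives
$$\varphi(a)-\varphi(b)\le(\Delta_\zeta(p)+2\gamma)/\zeta.$$
An optimal price $s^*$ satisfies $s^*\ge a$, so $\varphi(a)\ge\varphi(s^*)\ge q$. Now apply the identity
$$(b-a)\varphi(a)=(b-p)(\varphi(a)-\varphi(b))+f(b)-f(a).\quad□$$

## 3 Solution Methods

### 3.1 A Bisection Algorithm

Call $[a,b]$ *regular* if its interior contains no observed price. For a regular interval set
$$U(a,b)=\min\big\{f(a)+B(b-a),\ \max\{f(a),f(b)\}+K(b-a)^2/4\big\}.$$
For any other interval set $U(a,b)=f(a)+B(b-a)$. Monotonicity of $\varphi$ and Theorem 2.2 give $f\le U(a,b)$ on $[a,b]$.

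**Algorithm 1**

0. Evaluate $\varphi$ at $\underline s$ and $\overline s$. Start with the partition $\{\mathfrak S\}$.
1. Let $\hat s$ be the best price evaluated so far. Select an interval $[a,b]$ of the partition with the largest $U(a,b)$.
2. If $U(a,b)\le f(\hat s)+\delta$, return the price $\hat s$ and the order $\varphi(\hat s)$.
3. Otherwise bisect $[a,b]$, evaluate $\varphi$ at its midpoint, and go to step 1.

**Theorem 3.1** *Algorithm 1 returns a δ-optimal solution of* (FRP). *Let $T$ be its number of subproblems, and let $J=\max\{0,\lceil\log_2(BD/\delta)\rceil\}$.*

*(1). On every instance,*
$$T\le2+\min\Big\{\frac{2BD}\delta,\ nJ+D\sqrt{K/\delta}\Big\}.$$

*(2). Let $p$ be random on $[0,\bar p]$ with density at most ϱ, where $\bar p<\underline s$ and $q=r^*(\bar p)/\overline s>0$. Then*
$$\mathbb E\,T\le2+\frac{KD}q+\Big(n+2+\frac{2\overline s}{q}\sqrt{2\varrho BK}\Big)J.$$

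*(3). If $\varphi$ is not identically zero on $\mathfrak S$, then $T=O(\log(1/\delta))$ as $\delta\to0$ for all but finitely many $p\in[0,\underline s)$. The constant depends on the data and on $p$.*

**Proof:** The selected interval always has $U(a,b)\ge r^*(p)$, so the output is δ-optimal. The count $T$ is two plus the number of bisections.

(1). Level $j$ has at most $2^j$ intervals, of length $h=D2^{-j}$. Bisecting one requires $Bh>\delta$. Hence bisections occur on at most $J$ levels and number at most $2BD/\delta$. At most $n$ intervals per level are irregular. Bisecting a regular interval requires $Kh^2/4>\delta$, that is, $2^j<\frac D2\sqrt{K/\delta}$. Summing over $j$ gives the second bound.

(2). A bisected regular interval of length $h$ has $U(a,b)\ge r^*(p)$, so one of its endpoints is $Kh^2/4$-optimal. Each point is an endpoint of at most two intervals of that level. By Proposition 2.3, the number of such intervals is at most
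$$2+\frac{2\overline s}q\cdot\frac{\Delta_\zeta(p)+Kh^2/2}{\zeta h}+\frac{Kh}{2q}.\tag{4}$$
The second derivative of $r^*$ is a nonnegative measure of mass at most $B$, and $\Delta_\zeta$ is its convolution with $(\zeta-|\cdot|)_+$. Thus $\mathbb E\,\Delta_\zeta(p)\le\varrho B\zeta^2$. Take $\zeta=h\sqrt{K/(2\varrho B)}$ in (4), add the irregular intervals, and sum over the levels.

(3). Here $r^*(p)>0$ for every $p<\underline s$. By Lemma 2.1 and the Tarski–Seidenberg theorem, $r^*$ is semialgebraic. A univariate semialgebraic function is twice continuously differentiable outside a finite set (Bochnak et al. 1998). At any other $p$, smoothness and the global Lipschitz bound give $\Delta_\zeta(p)\le C_p\zeta^2$ for all ζ. With $\zeta=h$ and $q=r^*(p)/\overline s$, expression (4) is bounded independently of the level. □

### 3.2 The Limits of Functional Cuts

When the algorithm of HLM stops, its cuts form a finite set $\mathfrak D'\subseteq\mathfrak D$ with
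$$\max_{s\in\mathfrak S}\min_{d\in\mathfrak D'}(s-p)d(s)\le r^*(p)+\delta.\tag{5}$$
The next result shows that neither a sharper analysis nor a better choice of cuts could give Theorem 3.1.

**Proposition 3.2** *For the data* (3) *there are an interval $\mathfrak S$ and a number $p_0<1$ with the following property. As $\delta\to0$, every $\mathfrak D'$ satisfying* (5) *has $\Omega(\delta^{-2/3})$ members if $p=1$, and $\Omega(\delta^{-1/2})$ members if $p_0<p<1$.*

**Proof:** Write $s=5/2+\xi$. The linear forms $\ell_1(\cdot,s)$ and $\ell_3(\cdot,s)$ involve disjoint coordinates and have squared norms $Q_\pm=5/2\pm4\xi+2\xi^2$. Both equal $149-66\xi$ at $y$. Their maximum has a unique minimizer on the ball $\|u-y\|^2\le2000$, obtained by lowering both forms equally along their gradients. This minimizer is continuous in ξ. At $\xi=0$ it is $u^*=(258,152,86,60)$, which is interior to $\mathcal C$. Hence, near $\xi=0$,
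$$\varphi(s)=149-66\xi-\sqrt{\frac{2000}{1/Q_++1/Q_-}}=99-66\xi+44\xi^2+O(\xi^4).$$
For $p=1$ this gives $f(s)=148.5+44\xi^3+O(\xi^4)$.

At $(u,s,p)=(u^*,5/2,1)$, the functions $(s-p)\ell_1(u,s)$ and $(s-p)\ell_3(u,s)$ have slopes $-60$ and $60$ in $s$. By compactness and the uniqueness of $u^*$, there is $\zeta>0$ with the following property. Suppose that $|p-1|\le\zeta$ and that $d\in\mathfrak D$ has profit at most $148.5+\zeta$ somewhere in $|\xi|\le\zeta$. Then its two slopes are at most $-50$ and at least $50$ throughout $|\xi|\le\zeta$.

Choose $\mathfrak S$ in this range, with right endpoint $5/2$, so short that $f$ is strictly increasing on it for $p=1$. For $p<1$ close to 1, the maximum of $f$ is interior, because the left endpoint remains inferior and $f'(5/2)=-66(1-p)<0$. Thus $f\ge r^*(p)-\delta$ on an interval $I$ of length $\Omega(\delta^{1/3})$ if $p=1$, and of length $\Omega(\delta^{1/2})$ if $p_0<p<1$.

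By (5), each $s\in I$ is *covered* by some $d\in\mathfrak D'$, meaning that $(s-p)d(s)\le r^*(p)+\delta$. For $p_0$ close to 1 and δ small, the slope bounds apply to this $d$. If $d$ covers two points $a<b$ of $I$, then at their midpoint
$$r^*(p)-\delta\le f\le\max_{i=1,3}(s-p)\ell_i\le r^*(p)+\delta-25(b-a).$$
So each member covers a set of diameter at most $2\delta/25$, and both bounds follow. □

## 4 Computational Complexity

We now show that a bound polynomial in $\log(1/\delta)$ cannot be expected on all instances. Numbers are rational and written in binary, and observations are listed individually.

**Theorem 4.1** *Given an instance of* (FRP) *and $\delta>0$, it is NP-hard to compute $r^*(p)$ within δ, and NP-hard to find a δ-optimal rational price. This remains true when $p=0$, $m_i\le3600$, $0.9\le t_{i+1}-t_i\le1.1$, $\overline s=O(n)$ and $B,K=O(n^2)$.*

We reduce from SUBSET SUM, which is NP-complete (Karp 1972). Given positive integers $\alpha_0,\dots,\alpha_\nu$, it asks whether $\sum_{i\ge1}e_i\alpha_i=\alpha_0$ for some $e\in\{0,1\}^\nu$. Sections 4.1 and 4.2 encode this question in a function of one variable. Sections 4.3 and 4.4 reproduce that function in a least-squares fit.

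Auxiliary symbols are local to each proof. The letter $G\ge1$ denotes a computable bound of the form $2^{\mathrm{poly}}$ in the length of the SUBSET SUM instance. It may increase from line to line, but it never depends on a parameter that remains to be chosen.

### 4.1 Shift Programs

A *step* consists of rationals $a$ and $b\ne0$ and rational polynomials $q^0,q^1$ of degree at most two. It can reach a state $x$ in two ways:

- by *staying* at $x$, with reward $q^0(x)$, provided that $(a-x)/b\ge0$;
- by *moving* from $x+b$, with reward $q^1(x)$, provided that $0\le(a-x)/b\le1/2$.

A *shift program* is a sequence of steps together with a rational target $x^*$. A *run* is a path through all the steps that ends at $x^*$. Its starting state is free, and its reward is the sum of the step rewards. Rational affine changes of the state preserve this class of programs.

**Lemma 4.2** *One can construct in polynomial time a shift program that has a run of reward $0$ if the SUBSET SUM instance is solvable, and only runs of reward at most $-1$ otherwise.*

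**Proof:** *Blocks.* Take a point $x^\circ$, a radius $\rho\ge0$, a cubic $C$, and numbers $b_1,\dots,b_k$ of one sign with
$$\sum_{l>i}|b_l|+2\rho\le|b_i|/2\quad\text{for all }i.\tag{6}$$
Form $k$ steps with
$$a_i=x^\circ+\sum_{l>i}b_l+\rho\,\mathrm{sgn}\,b_i,\qquad q^0_i=0,\qquad q_i^1(x)=C(x+b_i)-C(x).$$
Tracing paths backward gives two facts. For $|\xi|\le\rho$, the paths ending at $x^\circ+\xi$ start exactly at the points $x^\circ+\xi+\sum e_ib_i$, $e\in\{0,1\}^k$, and earn $C(\text{start})-C(\text{end})$. If $(x^\circ-x)/b_1>1/2$, the only path ending at $x$ is constant and earns zero.

*The invariant.* Let $T_+=9$, $T_-=6$, $Z_0=\{1\}$ and
$$Z_{k+1}=\{(T_\sigma-z)/4:\ z\in Z_k,\ \sigma=\pm\}.$$
By induction, $Z_k\subset[1,2]$ consists of the points $z_k+\sum_{i\le k}3e_i4^{-i}$ with $e\in\{0,1\}^k$, where $z_k=\min Z_k$. Distinct points are at least $3\cdot4^{-k}$ apart. For $k=0,\dots,\nu$ we build a sequence of steps for which the best reward of a path ending at $X$ is
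$$\max_{z\in Z_k}(3zX^2-z^3),\qquad |X|\le3.\tag{7}$$
For $k=0$, one step with $a=4$, $b=1$ and $q^0=q^1=3X^2-1$ suffices.

*From $k$ to $k+1$.* Put $r=4^{-\nu-6}$, $A=(1+r^2)/(1-r^2)$ and $\beta=2r/(1-r^2)$, so that $A^2=1+\beta^2$. With $c_\sigma=-\beta^2T_\sigma/A^2$, the cubic and quadratic terms cancel in
$$\lambda_\sigma(z)=A^2(z+c_\sigma)^3-z^3+\beta^2(T_\sigma-z)^3.$$
Thus $\lambda_\sigma$ is affine, and its slope satisfies $|\lambda'_\sigma|\le243\beta^2$.

For each sign σ, append a block with
$$x^\circ_\sigma=\sigma A(z_k+c_\sigma),\qquad b_i=3\sigma A4^{-i},\qquad\rho=12\beta,$$
$$C_\sigma(X)=-2(\sigma X)^3/A+3c_\sigma X^2-\lambda_\sigma(\sigma X/A-c_\sigma).$$
Condition (6) holds, and by the second fact each block leaves the paths of the other unchanged. Then append one step with $a=x_-^\circ+12\beta$ and $b=x^\circ_+-x^\circ_-$.

For $|Y|\le3$, the paths through the new steps that end at $x^\circ_-+4\beta Y$ start exactly at
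$$X=\sigma\big(A(u+c_\sigma)+\xi\big),\qquad \xi=4\sigma\beta Y,\quad u\in Z_k,\quad\sigma=\pm.$$
All these points satisfy $|X|\le3$. At the end of its block, $C_\sigma$ equals $-2\xi^3/A$ plus a quadratic in ξ. We can therefore choose the two rewards of the last step so that the new steps earn
$$C_\sigma(X)+2\xi^3/A+\lambda_\sigma'\xi/A+3(c_\sigma+T_\sigma)\xi^2 .$$
Add $3zX^2-z^3$ and expand. With $z'=(T_\sigma-z)/4$, the total is
$$-A^2(z-u)^2(2u+z+3c_\sigma)+(z-u)\big[6A(u+c_\sigma)\xi+6\xi^2+\lambda'_\sigma\big]+64\beta^2(3z'Y^2-z'^3).$$
The bracket has absolute value at most $150\beta<4^{-\nu}$, and $A^2(2u+z+3c_\sigma)\ge2$. So the first two terms have a negative sum unless $u=z$, when they vanish. Maximizing over $u,z,\sigma$ gives $64\beta^2$ times (7) for $k+1$, in the variable $Y$. Change the state variable to $Y$ throughout the program and divide all rewards by $64\beta^2$.

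*The test.* Let $\zeta=4^{-\nu}/\sum_{i\ge0}\alpha_i$. Append a block with
$$b_i=3\cdot4^{-i}+\zeta\alpha_i,\qquad x^\circ=x^*=z_\nu-\zeta\alpha_0,\qquad\rho=0,\qquad C(X)=-2X^3.$$
Again (6) holds. By (7), the best run that uses the bits $e$ in this block earns
$$2(x^*)^3-\min_{z\in Z_\nu}(X-z)^2(2X+z),$$
where
$$X=z_\nu+\sum_i3e_i4^{-i}+\zeta\Big(\sum_ie_i\alpha_i-\alpha_0\Big).$$
The minimum is zero if $e$ solves the instance. Otherwise $X$ is at distance at least ζ from $Z_\nu$, and the minimum is at least $\zeta^2$. Subtract $2(x^*)^3$ from the total reward and divide by $\zeta^2$.

There are $O(\nu^2)$ steps. Each coefficient undergoes $O(\nu)$ affine substitutions and rescalings by numbers of polynomial length, so the construction takes polynomial time. □

### 4.2 Folding Functions

Let $\mathcal G$ be the rational span of $1,z,|z|,z^2,z|z|$. Its members are the continuous functions that are rational quadratics on each side of zero. A *folding function* is
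$$\Psi(x)=\sum_{j=1}^Mg_j(z_j),\qquad z_1=x-c_1,\qquad z_j=|z_{j-1}|-c_j\quad(j\ge2),\tag{8}$$
with $g_j\in\mathcal G$ and rational $c_j$.

**Lemma 4.3** *One can construct in polynomial time a folding function whose maximum on $[-1,1]$ is at least $0$ if the SUBSET SUM instance is solvable, and at most $-1/2$ otherwise.*

**Proof:** Let the program of Lemma 4.2 have $k$ steps. Rescale it so that $x^*$ and all $a_j$ and $b_j/2$ are integers. Every run starts in $[-R,R]$, where $R=|x^*|+\sum|b_j|$. For $x_0=Rx$, define
$$\xi_j=\frac{x_{j-1}-a_j}{b_j}-\frac12,\qquad\beta_j=|\xi_j|-\frac12,\qquad x_j=a_j-b_j|\beta_j|.$$
In the sequence $\xi_1,\beta_1,\xi_2,\beta_2,\dots$, each term after the first is a nonconstant affine function of the absolute value of its predecessor. Rescaling the terms separately gives the recursion in (8).

Step $j$ can stay at $x_{j-1}$ exactly when $\xi_j\le-1/2$. It can move from $x_{j-1}$ exactly when $0\le\xi_j\le1/2$. In both cases it leads to $x_j$. Call these values of $\xi_j$ *admissible*, and write the two rewards as quadratics $P^0(\xi_j)$ and $P^1(\xi_j)$.

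Let $g(\xi)$ equal $P^1(\xi)$ for $\xi\ge0$ and $P^0(\xi)+\rho(|\xi|-1/2)$ for $\xi<0$, with ρ chosen to make $g$ continuous. Then $g(\xi_j)-\rho(\beta_j)_+$ equals the reward at admissible values. Let $W(x_0)$ be the sum of these expressions over the steps. Next put
$$\pi_j=(\beta_j)_+(\beta_j+\tfrac12)-(-\xi_j)_+(-\xi_j-\tfrac12).$$
This vanishes at admissible values and equals $|\xi_j\beta_j|$ elsewhere. It is therefore at least a quarter of the distance from $\xi_j$ to the admissible set. For rational $\Lambda>0$,
$$\Psi=W-\Lambda\Big(\sum_j\pi_j+(x_k-x^*)^2\Big)$$
is a folding function. At the start of any run it equals the reward of that run. This proves the solvable case.

On $[-R,R]$, both $|W|$ and the Lipschitz constant of $W$ are at most $G$. Let $\iota=1/(4(k+1)G)$. We can choose Λ, of polynomial length, so that $\Psi>-1/2$ forces two conditions. First, $|x_k-x^*|\le\iota$. Second, each $x_{j-1}$ is within ι of the interval from which step $j$ can stay ($e_j=0$) or move ($e_j=1$).

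The map $x_{j-1}\mapsto x_j$ is 1-Lipschitz, so $|x_{j-1}-x_j-e_jb_j|\le2\iota$. Define integers $\hat x_k=x^*$ and $\hat x_{j-1}=\hat x_j+e_jb_j$. They satisfy $|\hat x_j-x_j|\le(2k+1)\iota$. Each $\hat x_{j-1}$ is thus at distance less than 1 from its interval. That interval is closed and its finite endpoints are integers, so it contains $\hat x_{j-1}$. Hence $\hat x$ is a run, with reward
$$W(\hat x_0)\ge W(x_0)-G(2k+1)\iota>-1.$$
By Lemma 4.2, the instance is solvable. □

### 4.3 Two Least-Squares Chains

The *energy* of values $h_i$ at weighted points is $\frac12\sum_i\text{weight}_i\,h_i^2$. A point is *locked* if its value is the linear interpolation of its two neighbors' values. We use two kinds of links, each on equally spaced points and with end values $v,w$.

A *damper* with parameter $\alpha\in\{2,5/4\}$ has three points, with weights $(1/\alpha,\ 2\alpha-2/\alpha,\ 1/\alpha)$. Its middle point is locked. Its energy is
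$$\alpha(v+w)^2/4+(v-w)^2/(4\alpha).\tag{9}$$
Its *gain* is $(1-\alpha)/(1+\alpha)$, which is $-1/3$ or $-1/9$.

A *folder* has five points, with weights $(\frac9{80},\frac{71}{20},\frac{71}{200},\frac{71}{20},\frac9{80})$. The second and fourth are locked, and the center value μ must satisfy $\mu\le(v+w)/2$. Its energy is
$$\tfrac12\big[\tfrac9{80}(v^2+w^2)+\tfrac{71}{80}\big((v+\mu)^2+(\mu+w)^2\big)+\tfrac{71}{200}\mu^2\big].$$
The best center is $\mu=\min\{\frac12(v+w),-\frac5{12}(v+w)\}$. Substituting it gives
$$\alpha\frac{(v+w)^2}4+\frac{(v-w)^2}4,\qquad \alpha=\begin{cases}25/96,&v+w\ge0,\\ 96/25,&v+w<0.\end{cases}\tag{10}$$

Take Ψ from Lemma 4.3, in the form (8), and let $\tau=9^{-k}$ with $k\ge1$ to be chosen. For each sign σ, form a chain of $M$ folders. Join consecutive folders by a string of dampers whose gains multiply to $\sigma\tau$:

- for $\sigma=+$, use $2k$ dampers of gain $-1/3$;
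- for $\sigma=-$, use $2k-2$ of these and one of gain $-1/9$.

The ends of links are called *nodes*. Adjacent links share a node, where their weights add. Write $(v_j,\mu_j,w_j)$ for the values in the $j$th folder. Add to the energy of chain σ the terms
$$\big(\tfrac12v_1^2-2\sigma xv_1+x^2\big)+\tfrac12w_M^2+2\sum_j\gamma_j^\sigma w_j.\tag{11}$$
We call the first term the *source* and the second the *terminal*. Let $Q_0$ be the total energy of both chains, as a function of the node and center values. Its Hessian is at least $\frac9{80}I$.

**Lemma 4.4** *One can choose in polynomial time a polynomially bounded $k$, rationals $\gamma_j^\sigma$, and a rational linear combination $P$ of the quantities*
$$1,\quad v_j,\quad w_j,\quad v_j^2-\mu_j^2,\quad\mu_j^2-w_j^2\qquad(j=1,\dots,M)$$
*of chain $+$, such that the following hold for $|x|\le1$.*

*(1). The minimum $Q_0^*$ of $Q_0$, subject to the center constraints, does not depend on $x$.*

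*(2). At the minimizer, $|P-\Psi(x)|\le1/16$.*

**Proof:** Eliminate the centers by (10). Let $H$ be the energy of a link, source or terminal. At each of its ends $v$, define
$$\mathrm{In}=(v+\partial_vH)/2,\qquad\mathrm{Out}=(v-\partial_vH)/2,$$
so that $v=\mathrm{In}+\mathrm{Out}$. Differentiating (9)–(11) gives these rules, with $\theta=71/242$.

- In a damper, Out at either end is the gain times In at the other end.
- In a folder, Out at both ends is $\theta|\zeta|$, where ζ is the sum of its two In values.
- The source has $\mathrm{Out}=\sigma x$, and the terminal has $\mathrm{Out}=0$.

Two pieces meet at each node. Stationarity says that In for either piece equals Out for the other, less $\gamma_j^\sigma$ if the node is $w_j$. Put $\kappa=\tau\theta$ and $\zeta_0=\zeta_{M+1}=\gamma_0^\sigma=0$. The minimizer of chain σ then satisfies
$$\zeta_j=\sigma\kappa(|\zeta_{j-1}|+|\zeta_{j+1}|)+\sigma x\mathbf 1_{j=1}-\gamma_j^\sigma-\sigma\tau\gamma^\sigma_{j-1}.$$
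Define $\gamma_j^\sigma$ recursively by $\gamma_j^\sigma+\sigma\tau\gamma^\sigma_{j-1}=\sigma\kappa^{j-1}c_j$. The vectors $\sigma\zeta$ of the two chains now solve the same fixed-point equation. That equation is a contraction in the maximum norm, since $2\kappa<1$. So in both chains $\zeta_j=\sigma\kappa^{j-1}\hat z_j$ for one vector $\hat z$, with
$$\hat z_j=|\hat z_{j-1}|+\kappa^2|\hat z_{j+1}|+x\mathbf 1_{j=1}-c_j.\tag{12}$$

(1). In chain σ we have $v_1=\sigma x+\theta|\hat z_1|$. By the envelope theorem,
$$\frac{dQ_0^*}{dx}=\sum_\sigma\big(2x-2\sigma(\sigma x+\theta|\hat z_1|)\big)=0.$$

(2). Comparing (12) with (8) gives $|\hat z_j-z_j|\le M\kappa^2\max_i|\hat z_i|$. Hence $\hat z_j=z_j+O(G\kappa^2)$ once $M\kappa^2\le1/2$. In chain $+$, the rules give
$$w_j=\theta|\zeta_j|+\kappa|\zeta_{j+1}|-\gamma^+_j,\qquad v_j+w_j=\zeta_j+2\theta|\zeta_j|.$$
The numbers $\hat\gamma_j=\gamma_j^+/\kappa^{j-1}$ satisfy $\hat\gamma_j+\hat\gamma_{j-1}/\theta=c_j$, so they do not depend on $k$. Up to an error $O(G\kappa^2)$, therefore,
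$$\frac{(v_j,\mu_j,w_j)}{\kappa^{j-1}}=(\hat\gamma_j,0,-\hat\gamma_j)+\frac{z_j}{242}\begin{cases}(313,-160,71),&z_j\ge0,\\(171,50,-71),&z_j<0.\end{cases}$$

Regard the right side as a triple $(v,\mu,w)$ of functions of $z_j$. Then $1,v,w$ span the same space as $1,z_j,|z_j|$. The leading coefficients of $v^2-\mu^2$ on the two half-lines are both positive, whereas those of $\mu^2-w^2$ have opposite signs. So these five functions form a basis of $\mathcal G$.

Expand $g_j$ in this basis. The coefficients do not depend on $k$. Substitute $(v_j,\mu_j,w_j)/\kappa^{j-1}$ for $(v,\mu,w)$, and sum over $j$ to obtain $P$. Then $P=\Psi(x)+O(G\kappa^2)$ at the minimizer, and a polynomially bounded $k$ makes the error at most $1/16$. □

### 4.4 The Pricing Instance

The two chains have constant total energy, so a small perturbation by $P$ makes the energy follow Ψ. We realize this with one chain on each side of the selling price.

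**Proof of Theorem 4.1:** Fix the objects of Lemma 4.4. Let $\omega>0$ be a small rational and put $\eta=\omega^2$. Every smallness requirement below has the form $\omega\le1/G$, so ω can be chosen with polynomial length.

*Prices and weights.* Let $n$ be two plus the number of points in the chains, and let $s_0=4n$. Place two points of weight 9, called *heads*, at $s_0\mp1/2$. Continue outward at unit spacing with chain $+$ on the left and chain $-$ on the right. Add weight 1 at the last node of each chain, to represent its terminal. Let $m_i$ be 400 times the weight of point $i$. This is an integer at most 3600.

Next displace the locked points in the folders of chain $+$. Moving the point between $v$ and μ changes its interpolated value to $(v+\mu)/2+\omega\rho(v-\mu)$, for a ρ of our choice. The energy changes by $\frac{71}{40}\omega\rho(v^2-\mu^2)$, up to terms of order $\omega^2$. The other locked point acts in the same way on $\mu^2-w^2$. Choose the displacements so that the first-order change is ω times the quadratic part of $P$. They have size $O(G\omega)$, which we make at most $0.1$.

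Let $Y$ be the linear form consisting of the terms $2\gamma_j^\sigma w_j$ and ω times the linear part of $P$. Let $P_0$ be the constant term of $P$.

*Observations.* Set $p=0$, $\mathfrak S=[s_0-\eta,s_0+\eta]$ and $r=\frac56s_0^3$. Let $u^0$ be the vector of values of
$$d^0(t)=\tfrac56s_0(2s_0-t)+|t-s_0|+\sum_{\text{nodes }t_i<s_0}(t_i-t)_++\sum_{\text{nodes }t_i>s_0}(t-t_i)_+.$$
The first term is the tangent to $r/t$ at $s_0$. On the range of the data, $d^0$ is convex, is at least $10n^2$, and has slope below $-1$. It is affine on each link. The slopes of $u^0$ increase by 1 at each head and each interior node.

Write $u=u^0+\eta h$. Let $e_\sigma$ and $v_\sigma$ be the entries of $h$ at the head and the first node of side σ. For a locked point $i$, let $\Lambda_i(h)$ be the value interpolated from its neighbors, minus $h_i$. Let all $m_i$ observations at $t_i$ equal $y_i$, and put
$$E(u)=\frac1{800}\sum_im_i(u_i-y_i)^2=\frac N{800}\mathrm{Err}(u)^2.$$
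Define $y$ and $E_0$ by matching linear and constant coefficients in
$$E(u^0+\eta h)=E_0+\eta^2\Big[\frac1{800}\sum_im_ih_i^2+Y(h)\Big]+\eta\Big[\sum_{i\text{ locked}}\Lambda_i(h)-3\sum_\sigma(3e_\sigma-v_\sigma)\Big].\tag{13}$$
For small ω we have $|y_i-u_i^0|\le100$. So $y>0$ and $E_0=E(u^0)=O(n)$.

*The cost of holding the profit to $r$.* For $s=s_0+\eta x$ with $|x|\le1$, let $F(s)$ be the minimum of $E(u)$ over those $u\in\mathcal C$ for which both lines of Lemma 2.1 are at most $r/s$ at $s$. That lemma gives
$$s\varphi(s)\le r\iff F(s)\le N\epsilon^2/800.\tag{14}$$
Put $\chi=\frac56x^2s_0/s$. The slacks of the two line constraints, divided by η, are
$$\Lambda_\sigma(h)=\eta\chi+\sigma x-\tfrac12(3e_\sigma-v_\sigma)-\sigma\eta x(e_\sigma-v_\sigma).$$
Substituting in (13) yields
$$E=E_0+\eta^2Q(h)+\eta\Big[\sum_i\Lambda_i+6\sum_\sigma\Lambda_\sigma\Big],\tag{15}$$
where
$$Q(h)=\frac1{800}\sum_im_ih_i^2+Y(h)+6\sum_\sigma\big[\sigma x(e_\sigma-v_\sigma)-\chi\big].$$

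Let $\mathcal P$ be the polyhedron on which all $\Lambda_i$ and $\Lambda_\sigma$ vanish and the center constraints hold. Let $h^*$ minimize $Q$ on $\mathcal P$. Strong convexity gives $\|h^*\|\le G$ and $\|\nabla Q(h^*)\|_\infty\le G$. We claim that
$$F(s)=E_0+\eta^2Q(h^*).\tag{16}$$

The vector $u^0+\eta h^*$ is feasible for small ω. Indeed, $\mathcal P$ enforces the line constraints and convexity inside the links, and all other constraints have slack at $u^0$. This proves "$\le$" in (16).

Conversely, any feasible $h$ satisfies the center constraints and has $\Lambda_i,\Lambda_\sigma\ge0$. Raise its locked entries and its heads until these slacks vanish. This gives $h'\in\mathcal P$ with $\|h-h'\|_1\le\sum\Lambda_i+\sum\Lambda_\sigma$. Convexity of $Q$ and the inequality $\nabla Q(h^*)\cdot(h'-h^*)\ge0$ imply
$$Q(h)\ge Q(h^*)-G\Big(\sum\Lambda_i+\sum\Lambda_\sigma\Big).$$
For $\eta G\le1$, (15) now proves "$\ge$".

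*Evaluating the minimum.* Parametrize $\mathcal P$ by its node and center values. Up to $O(\eta)$ in the coefficients, $e_\sigma=(v_\sigma+2\sigma x)/3$ and $\chi=\frac56x^2$. With these values,
$$\tfrac92e_\sigma^2+6\sigma x(e_\sigma-v_\sigma)-6\chi=\tfrac12v_\sigma^2-2\sigma xv_\sigma+x^2,$$
which is the source in (11). Thus on $\mathcal P$ we have $Q=Q_0+\omega(P-P_0)$, up to a quadratic polynomial with coefficients $O(G\omega^2)$.

Let $h^0$ be the constrained minimizer of $Q_0$ in these coordinates. Strong convexity of $Q_0$ gives, for every $h$ satisfying the center constraints,
$$Q(h)\ge Q(h^0)-G\omega\|h-h^0\|+\tfrac1{40}\|h-h^0\|^2.$$
Hence $Q(h^*)=Q(h^0)+O(G\omega^2)$. Put $E_1=E_0+\eta^2(Q_0^*-\omega P_0)$. By (16) and Lemma 4.4, for small ω,
$$\big|F(s)-E_1-\eta^2\omega\Psi(x)\big|\le\eta^2\omega/8\qquad\text{for all }s\in\mathfrak S.\tag{17}$$

*The error tolerance.* Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1980). We can therefore compute $Q_0^*$ and $E_1$. Choose a rational $\epsilon>0$ of polynomial length with
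$$\big|N\epsilon^2/800-(E_1-\eta^2\omega/4)\big|\le\eta^2\omega/16.\tag{18}$$
To see that this is possible and that $\mathfrak D\ne\emptyset$, raise both heads of $u^0$ by $1/10$. The resulting vector lies in $\mathcal C$, and by (13) its energy is $E_0-1.71$. On the other hand, $E_1=E_0+O(G\eta^2)$. We also have $\epsilon=O(1)$ and $\Gamma=O(n)$, so $B,K=O(n^2)$.

*The gap.* If the SUBSET SUM instance is unsolvable, Lemma 4.3, (17) and (18) give $F\le N\epsilon^2/800$ on $\mathfrak S$. By (14), $r^*(0)\le r$.

If it is solvable, some $s\in\mathfrak S$ has $F(s)\ge N\epsilon^2/800+\eta^2\omega/16$. For any $d\in\mathfrak D$, the number $\Delta=d(s)-r/s$ is then positive. The function $\max\{d-\Delta,0\}$ has the required shape, takes the value $r/s$ at $s$, and has error at most $\epsilon+\Delta$. Therefore
$$(\epsilon+\Delta)^2\ge\epsilon^2+50\eta^2\omega/N,$$
and so $\Delta\ge\Delta_0:=\min\{1,\ 50\eta^2\omega/(N(2\epsilon+1))\}$. Since $s\ge1$, we obtain $r^*(0)\ge r+\Delta_0$.

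Take $\delta=\Delta_0/3$, which has polynomial length. An estimate of $r^*(0)$ within δ decides SUBSET SUM. So does a δ-optimal rational price $s$: it satisfies $s\varphi(s)>r$ exactly in the solvable case, and by (14) one convex quadratic program tests this inequality. □

## 5 Conclusions

For convex demand and least-squares error, (FRP) can be solved to accuracy δ with $O(\delta^{-1/2})$ subproblems, in place of the $O(\delta^{-2})$ bound of HLM. When the optimal profit is positive, the count is logarithmic for typical purchase prices, in the two senses of Theorem 3.1. Functional cuts alone attain neither rate in general.

Unless P = NP, no algorithm solves all instances in time polynomial in the input length and $\log(1/\delta)$. The hard instances have an exponentially small δ and an exponentially short price interval, which is consistent with Theorem 3.1. We have not determined whether $1/2$ is the best worst-case exponent for algorithms whose dependence on the other parameters is polynomial.

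## References

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

L. Breiman and A. Cutler. A deterministic algorithm for global optimization. *Mathematical Programming*, 58, 1993.

R. P. Brent. *Algorithms for Minimization without Derivatives*. Prentice-Hall, 1973.

A. Fettweis. Wave digital filters: Theory and practice. *Proceedings of the IEEE*, 74(2), 1986.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16(2), 1991.

J. Hu, J. Li, and S. Mehrotra. A data driven functionally robust approach for coordinating pricing and order quantity decisions with unknown demand function. Preprint, Optimization Online.

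J. Hu, J. Li, and S. Mehrotra. A data-driven functionally robust approach for simultaneous pricing and order quantity decisions with unknown demand function. *Operations Research*, 67(6):1564–1585, 2019.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

X. Li, K. Liu, and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.

S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, 24(4):1670–1697, 2014.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

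N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.
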